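# What Parameterized Quantum Loops Compute, and When Differentiation Is Correct

Claude

*Autonomous unpublished manuscript*

## Abstract

Fang, Ying and Wu extended automatic differentiation (AD) to quantum programs with unbounded loops, and stated that every finite-dimensional program has a differentiable expectation function. We ask which functions these programs compute. The differentiability statement fails for a one-qubit loop, and we replace it by exact characterizations. For gates with rational spectra, a function is the expectation function of a program that terminates almost surely at every parameter value if and only if it is rational on the parameter torus and has, at each point, a first-order expansion with quadratic remainder. Without termination, exactly the bounded piecewise regular functions occur. We also determine all possible outcome distributions, jointly with the values that AD returns for them. AD always returns a proximal subgradient of an outcome probability, and it is correct for all observables precisely where the termination probability is differentiable. Finally, the outcome distribution of any program with $k$ parameters is reproduced by $k+1$ consecutive repeat-until-success loops, and by $k$ if the program always terminates. Both numbers are optimal.

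## 1 Introduction

The expectation function of a circuit built from Pauli rotations is a trigonometric polynomial. This fact underlies both the differentiation rules for such circuits and the study of their expressive power [19]. Differentiable quantum programming moved beyond circuits, first to bounded loops [22] and then to unbounded loops [4]. For unbounded loops, no corresponding description of the functions being trained has been available.

**A One-Qubit Loop.** Let $M_0=|1\rangle\langle1|$ and $M_1=|0\rangle\langle0|$, and consider

$$L(\theta)\;\equiv\; q:=|0\rangle;\ \mathbf{while}\ M[q]=1\ \mathbf{do}\ q:=e^{-i\theta|+\rangle\langle+|}[q]\ \mathbf{od}.$$

After each iteration the loop exits with probability $\sin^2(\theta/2)$. The expectation of the identity observable is therefore $0$ on $2\pi\mathbb Z$ and $1$ elsewhere. This contradicts the differentiability theorem of [4] as stated in its November 2022 version. The proof there (Appendix E.4) applies Dini's theorem to a series whose sum is not known to be continuous.

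The example leaves two questions. Which functions can a program compute, and what does AD return for them?

**Contributions.** We answer both for finite-dimensional programs.

- An exact criterion for the correctness of AD. In particular, almost sure termination on the given input at the given parameter value suffices (Theorem 4.1). (Sect. 4)
- A characterization of outcome probabilities together with their AD values, including at parameters where the program may diverge (Theorem 5.1). (Sect. 5)
- A characterization of what always-terminating programs compute (Theorem 5.2), and of expectation functions in both settings (Corollary 5.3). (Sect. 5)
- A normal form that carries no quantum state between loop iterations, with the optimal number of loops (Theorem 5.4). (Sect. 5)
- Examples separating the conditions, among them an always-terminating program with an unbounded gradient. (Sect. 6)

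The characterizations assume rational gate spectra and concern measurement statistics. We make no claim about the size or running time of the normal form.

**Related Work.** The closest result is due to Gavreev, Fedorov and Kiktenko [6]. For one spectral variable, under a uniform termination condition and a phase symmetry, they show that finite-memory repeat-until-success protocols realize exactly the pole-free rational functions with values in $[0,1]$. They also give resource bounds. We allow any number of parameters and drop uniform termination. Denominators can then vanish, and the behaviour at their zeros is the main difficulty.

Mossel and Peres [17] showed that finite automata turn a $p$-coin into an $f(p)$-coin exactly for rational $f:(0,1)\to(0,1)$ over $\mathbb Q$. Paes Leme and Schneider [18] recently showed that the claimed multivariate extension fails, because numerator and denominator can share boundary zeros. Quantum Bernoulli factories have been characterized without a memory bound [3], and for output states produced with nonzero probability [8, 9]. Rational functions also describe postselected query algorithms [16] and parametric Markov chains [7, 21]. Generating functions for quantum loops are developed in [5].

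Continuous rational functions were studied by Kollár and Nowak [11]. We use one of their theorems and borrow a damping factor from their extension argument. Our construction repeatedly subtracts an implementable function, as do Keane and O'Brien [10], but must finish after finitely many subtractions. The AD values in Corollary 5.3 are algebraic analogues of the intensional derivatives of [13] and the selection derivatives of [2].

## 2 Challenges and Key Ideas

Call a program *total* if it terminates almost surely at every parameter value. Table 1 compares three classes of programs, in terms defined in Sect. 3.

| | Loop-free | Total | Arbitrary |
|---|---|---|---|
| Expectation functions | trigonometric polynomials | rational, with quadratic remainder everywhere | bounded and piecewise regular |
| AD is correct | everywhere | everywhere | where the termination probability is differentiable |
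| Loops in the normal form | $0$ | $k$ | $k+1$ |

*Table 1. Programs with $k$ parameters.*

### 2.1 Differentiating Near a Divergent Loop

At a fixed parameter value, the probability of terminating after exactly $n$ steps decays exponentially [4, 14]. The loop $L$ shows that the rate need not be locally uniform. Termwise differentiation of the sum over paths is thus unjustified.

*Our solution:* A path probability is the squared norm of an amplitude, and a squared norm lies above its tangent planes. This gives a lower bound on the whole sum that uses the decay rate at only one point. If the program terminates at that point, the lower bounds for the other outcomes supply the matching upper bound.

### 2.2 Realizing a Function at Its Singular Points

A repeat-until-success loop computes a quotient of sums of squares, and diverges where the denominator vanishes. Hilbert's seventeenth problem therefore yields a program only off an exceptional set. We need the prescribed values, and the prescribed AD values, on that set too.

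*Our solution:* We stratify the parameter space and begin with the smallest stratum. One loop reproduces the prescribed values and first derivatives there, while staying below the target everywhere else. It passes the remaining probability to later loops, which may diverge on the strata already treated.

## 3 Parameterized Programs and Their Functions

### 3.1 Syntax and Semantics

We use the language of [4], with $\theta\in\mathbb R^k$, $k\ge1$, and $\sigma$ a density operator:

$$\begin{aligned}P::={}&\mathbf{skip}\mid q:=|0\rangle\mid \bar q:=U[\bar q]\mid \bar q:=e^{-i\theta_j\sigma}[\bar q]\mid P_1;P_2\\ &\mid\mathbf{if}\ (\Box m\cdot M[\bar q]=m\to P_m)\ \mathbf{fi}\mid\mathbf{while}\ M[\bar q]=1\ \mathbf{do}\ P\ \mathbf{od}.\end{aligned}$$

All variables are finite-dimensional. The denotation $[\![P(\theta)]\!](\rho)$ is the sum of the unnormalized final states over all terminating paths.

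### 3.2 Outcome Probabilities and AD Values

A program comes with an input state $\rho$ and a final measurement with effects $(E_b)_{b\in B}$, where $B$ is finite. Let $p_\pi(\theta)$ be the probability of a terminating path $\pi$, including its final outcome. The *outcome probabilities* and their *AD values* are

$$f_b(\theta)=\sum_{\pi\text{ ends in }b}p_\pi(\theta),\qquad v_b(\theta)=\sum_{\pi\text{ ends in }b}\nabla p_\pi(\theta).$$

The termination probability is $\tau=\sum_b f_b$. An observable $O=\sum_b o_bE_b$ has expectation function $F=\sum_b o_bf_b$ and AD value $V=\sum_b o_bv_b$.

To estimate $\partial_jF$, the differential program of [4] selects an index $n$ with probability $\mu(n)>0$ and modifies the $n$-th executed gate containing $\theta_j$. It outputs $\pm2o_b/\mu(n)$ if that gate is reached and the run ends in $b$. All other runs contribute $0$. A finite computation in [4, Appendix E.4], unaffected by the gap above, shows that the runs following $\pi$ contribute $o_b\,\partial_jp_\pi$. Thus $V_j$ is the mean of this estimator, summed path by path.

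A function $g$ has *quadratic remainder* at $\theta$ if it is differentiable there and

$$g(\theta+\delta)=g(\theta)+\langle\nabla g(\theta),\delta\rangle+O(|\delta|^2).$$

The implied constant may depend on $\theta$.

### 3.3 Periodic Programs and Cascades

Suppose every $\sigma$ has rational eigenvalues, as for Pauli rotations and all case studies in [4]. After rescaling $\theta$, every parameterized gate is $e^{-i\theta_jH}$ with $H$ of integer spectrum. We call such programs *periodic*. Their parameter space is the torus $X=\mathbb R^k/2\pi\mathbb Z^k$, embedded in $\mathbb R^{2k}$ by sines and cosines.

A *polynomial* means a real trigonometric polynomial, and an *algebraic set* is the zero set of one. A function is:

- *regular* on $Z\subseteq X$ if it equals $p/q$ on $Z$, with $p,q$ polynomials and $q$ nowhere zero on $Z$;
- *rational* if it is regular off a proper algebraic subset of $X$;
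- *piecewise regular* if it is regular on each $Y_i\setminus Y_{i-1}$, for some chain of algebraic sets $\emptyset=Y_{-1}\subseteq\dots\subseteq Y_m=X$.

**Definition 3.1 (Cascade).** A *stage* repeats a loop-free trial on freshly initialized qubits until the trial returns a label in $B\cup\{\mathsf{next}\}$. Its only parameterized gates are $e^{-i\theta_j|1\rangle\langle1|}$. A *cascade* is a sequence of stages. The label $b$ ends the run with outcome $b$, and $\mathsf{next}$ starts the following stage. After the last stage, $\mathsf{next}$ means divergence.

A cascade is a periodic program: one finite register stores the current stage or the outcome and guards the loops.

## 4 Correctness of Automatic Differentiation

This section places no restriction on the spectra.

**Theorem 4.1 (Correctness).** *Fix a program and a point $\theta$.*

1. *The series for $v_b(\theta)$ converges absolutely, and there is a constant $C_\theta$ such that*
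$$f_b(\theta+\delta)\ge f_b(\theta)+\langle v_b(\theta),\delta\rangle-C_\theta|\delta|^2\quad\text{for all }\delta.\tag{4.1}$$
2. *All $f_b$ are differentiable at $\theta$ with $\nabla f_b(\theta)=v_b(\theta)$ if and only if $\tau$ is differentiable at $\theta$. This holds for almost every $\theta$.*
3. *If $\tau(\theta)=1$, every expectation function has quadratic remainder at $\theta$, with gradient $V(\theta)$. If also $\mu(n)^{1/n}\to1$, the estimator of [4] is unbiased and has finite variance at $\theta$.*

*Proof.* See Appendix B.1. ∎

Inequality (4.1) says that $v_b(\theta)$ is a *proximal subgradient* of $f_b$. Part 3 assumes less than the variance theorem of [4], which requires every loop in the program to terminate on every input.

## 5 Characterization and Normal Form

**Theorem 5.1 (Arbitrary Programs).** *Let $f_b:X\to[0,1]$ and $v_b:X\to\mathbb R^k$ for $b\in B$, with $\sum_bf_b\le1$. The following are equivalent.*

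1. *They are the outcome probabilities and AD values of a periodic program.*
2. *They are those of a cascade with at most $k+1$ stages.*
3. *For every $b$:*
   - (C1) *$f_b$ and $v_b$ are piecewise regular;*
   - (C2) *inequality (4.1) holds at every $\theta$, for some $C_\theta$;*
   - (C3) *the set $N_b=f_b^{-1}(0)$ is algebraic, and $v_b$ vanishes on it.*

**Theorem 5.2 (Total Programs).** *Let $f_b:X\to[0,1]$ with $\sum_bf_b=1$. The following are equivalent.*

1. *They are the outcome probabilities of a periodic program.*
2. *They are those of a cascade with at most $k$ stages.*
3. *Each $f_b$ is rational, has quadratic remainder at every point, and has an algebraic zero set.*

*Outline of the proofs.* The details are in Appendices B.2–B.5.

1. Necessity follows from Theorem 4.1 and the generating function of the running time.
2. For sufficiency, we stratify $X$ so that the constant in (4.1) is locally bounded along each stratum.
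3. For the smallest remaining stratum we construct sums of squares $r_b\le f_b$ that have value $f_b$ and gradient $v_b$ on it. One stage implements them, and we continue with $(f_b-r_b)/(1-\sum_cr_c)$.
4. For total programs, unique factorization lets one stage serve the two largest strata. ∎

**Corollary 5.3 (Expectation Functions).** *Let $F:X\to\mathbb R$ and $V:X\to\mathbb R^k$.*

1. *$F$ is an expectation function of a total periodic program if and only if it is rational and has quadratic remainder at every point.*
2. *$(F,V)$ is an expectation function and its AD value, for some periodic program, if and only if $F$ is bounded and the following holds. There are algebraic sets $\emptyset=Y_{-1}\subseteq\dots\subseteq Y_m=X$ and regular functions $\varphi_i$ on $X\setminus Y_{i-1}$ with $(F,V)=(\varphi_i,\nabla\varphi_i)$ on $Y_i\setminus Y_{i-1}$.*
3. *The expectation functions of periodic programs are exactly the bounded piecewise regular functions.*

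*Proof.* See Appendix B.6. ∎

**Theorem 5.4 (Optimality).** *For every $k$, neither the bound $k+1$ in Theorem 5.1 nor the bound $k$ in Theorem 5.2 can be lowered, even if only the outcome probabilities must be reproduced.*

*Proof.* See Appendix B.7. ∎

## 6 Case Studies

Write $x,y,z$ for $\sin\theta_1,\sin\theta_2,\sin\theta_3$. Quotients are given the value $0$ where their denominators vanish.

### 6.1 A Wrong Derivative of the Zero Function

With probability $1/2$, output a sign with mean $\sin\theta$. Otherwise run $L(\theta)$ and then output a sign with mean $-\sin\theta$. Then $F\equiv0$. At $\theta=0$, each path through $L$ has probability zero, hence gradient zero, so $V(0)=1/2$. Smoothness of the objective therefore does not make AD correct.

### 6.2 A Total Program with Unbounded Gradient

With probability $y^2$, enter a loop whose trials accept with probability $\varepsilon x^2$ and reject with probability $\varepsilon y^6$. Otherwise reject. This program is total and accepts with probability

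$$f=\frac{x^2y^2}{x^2+y^6}.$$

AD is correct at every point. Yet $\partial_1f=\cos\theta_1/(2y)$ on the curve $x=y^3$, $y\neq0$. So $f$ is not Lipschitz, and no unbiased gradient estimator has a second moment bounded uniformly in $\theta$. This cannot happen for $k=1$, where Theorem 5.2 makes $f$ regular on the whole circle.

### 6.3 Two Functions That No Total Program Computes

The function $g=x^7y^2/(x^8+y^6)$ is homogeneous of degree $5$ when $x,y$ have weights $3,4$. Its partial derivatives have positive degree, so $g$ is $C^1$, with zero gradient at the origin. Along $(x,y)=(t^3,t^4)$ it equals $t^5/2$, which is not $O(|\theta|^2)$. Hence $g$ is an expectation function of a periodic program, but of no total one.

The function $f=\frac18\big(z-x^5/(x^2+y^2)\big)^2$ is rational and $C^2$, with values in $[0,\frac12]$. Suppose its zero set were that of a polynomial $p\ge0$. Summing $p$ over the symmetries $\theta_j\mapsto\pi-\theta_j$ gives an ordinary polynomial in $x,y,z$ with the same zeros. It is divisible by $z(x^2+y^2)-x^5$, so it vanishes whenever $x=y=0$. But there $f=z^2/8$. Thus $f$ is not an outcome probability of any periodic program, although $f+\varepsilon$ is one of a total program for every $0<\varepsilon<\frac12$.

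## A Real Algebraic Preliminaries

The torus $X$ is a compact, nonsingular, irreducible real algebraic set. Its nonempty Zariski open subsets are dense in the Euclidean topology. A set of negative dimension is empty. We use the following facts.

- **(R1)** If a polynomial $p$ is nonnegative on $X$, then $sp=p^{2m}+t$ for some $m$ and some sums of squares of polynomials $s,t$ [20; 1, §4.4].
- **(R2)** If $g,u$ are continuous semialgebraic functions on $X$ with $u^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^m\le C|u|$ for some $m$ and $C$ [15; 1, §2.6].
- **(R3)** Let $Y\subseteq X$ be algebraic of dimension at most $d$. Off an algebraic subset of dimension less than $d$, the set $Y$ is a $d$-dimensional manifold whose normal spaces in $X$ are spanned by the gradients of generators of its ideal. A semialgebraic function on $Y$ is continuous off such a subset [1, Chs. 2–3].
- **(R4)** A function is piecewise regular if and only if every irreducible algebraic set has a nonempty Zariski open subset on which it is regular. Continuous rational functions on $X$ are piecewise regular [11, §2].
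- **(R5)** Complex Laurent polynomials in $e^{i\theta_1},\dots,e^{i\theta_k}$ form a unique factorization domain. A family with no common nonunit factor has a complex zero set of dimension at most $k-2$. Its zero set in $X$ therefore has real dimension at most $k-2$.

Let $\Sigma(U)$ denote the set of finite sums of squares of regular functions on $U$. It is closed under sums and products.

**Lemma A.1.** *Let $q$ be a nonzero polynomial and $U=\{q\ne0\}$.*

1. *Every positive regular function on $U$ lies in $\Sigma(U)$.*
2. *Let $u:U\to(0,\infty)$ be semialgebraic and locally bounded away from zero. For every large $m$ there is $c>0$ with $cq^{2m}\le u$ on $U$.*
3. *Every locally bounded semialgebraic function on $U$ is strictly smaller than some positive regular function.*

*Proof.* (1) Write the function as $p/a^2$ with $a$ nowhere zero on $U$. By density $p\ge0$ on $X$. In (R1) we then have $s>0$ on $U$, and $p/a^2=s(p^{2m}+t)/(sa)^2$.

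(2) Extend $u$ by zero and put $\tilde u(x)=\inf_y\big(u(y)+\|x-y\|\big)$, using the distance in $\mathbb R^{2k}$. This function is continuous, semialgebraic, at most $u$, and positive on $U$. Apply (R2) to $q$ and $\tilde u$. The exponent can be increased because $q$ is bounded.

(3) For such a function $g$, apply (2) to $1/(1+|g|)$ and take $1/(cq^{2m})$. ∎

## B Detailed Proofs

### B.1 Proof of Theorem 4.1

Include the control location in the state space. One execution step then has finitely many Kraus matrices $A_i(\theta)$. Their entries are finite sums of terms $ce^{i\langle\omega,\theta\rangle}$ with $|\omega|\le\Omega$, for a fixed $\Omega$. We let the $A_i$ vanish on the exit location and place the effects $E_b$ there. Resolving initializations into Kraus matrices splits each path into finitely many, which does not affect the sums.

A path of length $n$ ending in $b$ has amplitude $E_b^{1/2}A_{i_n}\cdots A_{i_1}\rho^{1/2}$, whose squared Hilbert–Schmidt norm is $p_\pi$. Fix $b$, let $\Psi_n(\theta)$ be the direct sum of these amplitudes, and put $p_n=\|\Psi_n\|^2$. Then $\sum_np_n=f_b\le1$.

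Let $T_\theta(\xi)=\sum_iA_i\xi A_i^\dagger$ act on Hermitian matrices. Its spectral radius is at most $1$. By Cramer's rule, for $|t|<1$,

$$\sum_np_n(\theta)t^n=\frac{\Gamma(\theta,t)}{\Delta(\theta,t)},\qquad\Delta=\det(I-tT_\theta).\tag{B.1}$$

Here $\Gamma$ and $\Delta$ are polynomials in $t$ whose coefficients are real exponential sums in $\theta$. For fixed $\theta$, this rational function of $t$ is bounded on the open unit disc, so it has no pole in the closed disc. Hence $p_n(\theta)$ decays exponentially.

*Part 1.* For a unit vector $u$, put $g(s)=\operatorname{Re}\langle\Psi_n(\theta),\Psi_n(\theta+su)\rangle$. This is an exponential sum with frequencies in $[-n\Omega,n\Omega]$, and $|g|\le\sqrt{p_n(\theta)}$ on $\mathbb R$. Bernstein's inequality [12] states that $\sup|g'|\le n\Omega\sup|g|$ for such sums. Applying it twice gives $|g''|\le n^2\Omega^2\sqrt{p_n(\theta)}$.

We have $g(0)=p_n(\theta)$ and $2g'(0)=\partial_up_n(\theta)$. Expanding $\|\Psi_n(\theta+su)-\Psi_n(\theta)\|^2\ge0$ yields

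$$p_n(\theta+su)\ \ge\ 2g(s)-p_n(\theta)\ \ge\ p_n(\theta)+s\,\partial_up_n(\theta)-s^2n^2\Omega^2\sqrt{p_n(\theta)}.\tag{B.2}$$

The bound on $g$ remains valid if the components of its first vector are multiplied by arbitrary signs. Choosing the sign of $\partial_up_\pi(\theta)$ for the component $\pi$ gives

$$\sum_{\pi\text{ of length }n\text{ ending in }b}|\partial_up_\pi(\theta)|\le2n\Omega\sqrt{p_n(\theta)}.\tag{B.3}$$

Summing (B.3) over $n$ proves absolute convergence, and summing (B.2) proves (4.1).

*Part 2.* Suppose $\tau$ is differentiable at $\theta$. Summing (4.1) over $b$ forces $\nabla\tau(\theta)=\sum_bv_b(\theta)$. Applying (4.1) to the other outcomes gives

$$f_b(\theta+\delta)=\tau(\theta+\delta)-\sum_{c\ne b}f_c(\theta+\delta)\le f_b(\theta)+\langle v_b(\theta),\delta\rangle+o(|\delta|).\tag{B.4}$$

With (4.1), this proves $\nabla f_b(\theta)=v_b(\theta)$. The converse is immediate.

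Expand $\Delta=\sum_e\Delta_e(\theta)(1-t)^e$, and likewise $\Gamma$. Since $\Delta(\theta,0)=1$, there is a least $e$ with $\Delta_e(\theta)\ne0$. Letting $t\uparrow1$ in (B.1) gives

$$f_b(\theta)=\Gamma_e(\theta)/\Delta_e(\theta).\tag{B.5}$$

So $f_b$ is analytic off the zero set of the first $\Delta_e$ that is not identically zero. That set is closed and has measure zero.

*Part 3.* Now $\tau\le1=\tau(\theta)$, so summing (4.1) forces $\sum_bv_b(\theta)=0$. Then (B.4) holds with $O(|\delta|^2)$ in place of $o(|\delta|)$. This proves the first claim.

The differential program follows the original one until the modified gate. Its second moment is thus at most

$$4\max_bo_b^2\ \sum_n\frac{\Pr[\text{the original run has at least }n\text{ steps}]}{\mu(n)}.$$

Since $\tau(\theta)=1$, the numerators decay exponentially, and the sum is finite. The estimator is therefore integrable, and its mean may be computed path by path. ∎

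### B.2 Constructing One Stage

**Lemma B.1.** *Let $U$ be nonempty and Zariski open. Let $g_c\in\Sigma(U)$, for $c\in B\cup\{\mathsf{next}\}$, have sum $1$. There is a stage that returns $c$ with probability $g_c(\theta)$ for $\theta\in U$, and whose trials return no label for $\theta\notin U$.*

*Proof.* Clear denominators with a polynomial $q$ whose zero set is $X\setminus U$. This gives $q^2g_c=S_c=\sum_ia_{c,i}^2$ on $U$, with polynomials $a_{c,i}$. By density, $\sum_cS_c=q^2$ on $X$.

Let $D$ bound the degrees of the $a_{c,i}$. Using $2D$ qubits per parameter and unary encoding, one layer of phase gates on a fixed state prepares

$$|\psi_\theta\rangle=(2D+1)^{-k/2}\sum_{m\in\{0,\dots,2D\}^k}e^{-i\langle m,\theta\rangle}|m\rangle.$$

There are fixed vectors $u_{c,i}$ with $|\langle u_{c,i}|\psi_\theta\rangle|^2=a_{c,i}(\theta)^2$. For small $\varepsilon>0$, the effects $\varepsilon\sum_i|u_{c,i}\rangle\langle u_{c,i}|$ sum to at most $I$. Complete them to a measurement whose extra outcome repeats the trial. A trial then returns $c$ with probability $\varepsilon S_c$, and the stage does so with probability $S_c/q^2$ on $U$. ∎

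### B.3 Stratifying and Removing a Stratum

Put $f_\bot=1-\sum_{b\in B}f_b$. Given algebraic sets $\emptyset=Y_{-1}\subseteq Y_0\subseteq\dots\subseteq Y_k=X$ with $\dim Y_l\le l$, write

$$Z_l=Y_l\setminus Y_{l-1},\qquad U_l=X\setminus Y_{l-1}.$$

Data $(f_b,v_b)_{b\in B}$ on $U_d$ are *adapted* if the following hold. All $f_b$ and $f_\bot$ are nonnegative. For $b\in B$, the zero set $N_b$ is Zariski closed in $U_d$ and $v_b=0$ on it. Finally, for every $l\ge d$:

- **(S1)** $Z_l$ is a possibly empty $l$-dimensional manifold, with normal spaces as in (R3).
- **(S2)** Each $f_b$ and $v_b$ is regular on $Z_l$.
- **(S3)** Each point of $Z_l$ has a coordinate ball and a constant $C$ such that, for $b\in B$, all $y$ in the ball and all $z\in Z_l$ in the ball,
$$f_b(y)\ge f_b(z)+\langle v_b(z),y-z\rangle-C|y-z|^2.$$
- **(S4)** For $b\in B\cup\{\bot\}$, the set $Z_l\cap\{f_b>0\}$ is Zariski closed in $Z_l$.

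Adapted $f_b$, for $b\in B$, are semialgebraic by (S2) and lower semicontinuous by (S3).

**Lemma B.2.** *Data as in Theorem 5.1(3) are adapted on $U_0=X$ for some chain. Any given algebraic set of dimension at most $k-2$ can be included in $Y_{k-2}$.*

*Proof.* Let $s(z,y)=(\sin(y_j-z_j))_j$, and define

$$C_b(z)=\sup_{y\ne z}\frac{\max\{0,\ f_b(z)+\langle v_b(z),s(z,y)\rangle-f_b(y)\}}{\|y-z\|^2}.$$

This function is semialgebraic. It is finite by (C2), since $s(z,y)=y-z+O(|y-z|^3)$ and $f_b$ is bounded. Continuity of $C_b$ and $v_b$ on $Z_l$ implies (S3).

Choose the chain downwards from $Y_k=X$. Given $Y_l$, facts (R3) and (R4) secure (S1)–(S3) off an algebraic subset of dimension less than $l$. On what remains of each $l$-dimensional irreducible component, each $f_b$, including $f_\bot$, either vanishes identically or vanishes on a set of smaller dimension. Removing the latter sets secures (S4). Let $Y_{l-1}$ be the union of all the algebraic sets removed, together with the given set when $l\ge k-1$. ∎

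For the next two lemmas, fix adapted data on $U=U_d$, and write $Z=Z_d$ and $U'=U\setminus Z$. Let $a_1,\dots,a_s$ generate the ideal of $Y_d$, and put $h=\sum_ia_i^2$. The zero set of $h$ in $U$ is $Z$. The *jet* of a smooth function is its value together with its gradient.

**Lemma B.3.** *For each $b\in B$ there is a regular function $\varphi_b$ on $U$ whose jet on $Z$ is $(f_b,v_b)$.*

*Proof.* A regular function $p/q$ on $Z$ extends to $U$ as $pq/(q^2+h)$. Let $\varphi$ extend $f_b|_Z$. Taking $y\in Z$ in (S3) shows that $u=v_b-\nabla\varphi$ is normal to $Z$.

Let $G$ be the matrix with columns $\nabla a_i$, and put $M=GG^{\mathsf T}$. By (S1), on $Z$ this symmetric matrix has rank $k-d$ and its range is the normal space. Write $\det(tI-M)=t^d\chi(t)$ on $Z$. Then $\chi(0)$ is nowhere zero and $\chi(M)u=0$. Hence $u=M\eta(M)u$, where

$$\eta(t)=\frac{\chi(0)-\chi(t)}{t\,\chi(0)}.$$

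The vector $c=G^{\mathsf T}\eta(M)u$ is regular on $Z$ and satisfies $Gc=u$. Extend it to $U$ and take $\varphi_b=\varphi+\sum_ic_ia_i$. ∎

**Lemma B.4.** *There are $r_b,\lambda\in\Sigma(U)$ with $\sum_{b\in B}r_b+\lambda=1$ such that:*

1. *the jet of $r_b$ on $Z$ is $(f_b,v_b)$;*
2. *$r_b=0$ on $N_b$, $r_b<f_b$ on $U'\setminus N_b$, and $\lambda>0$ on $U'$;*
3. *the following residual data are adapted on $U'$:*
$$f_b'=\frac{f_b-r_b}{\lambda},\qquad v_b'=\frac{v_b-\nabla r_b-f_b'\nabla\lambda}{\lambda}.$$

*Proof.* **Step 1: sums of squares with the right jets.** Put $\varphi_\bot=1-\sum_{b\in B}\varphi_b$. For $b\in B\cup\{\bot\}$, split $Z$ into $Z_b^+=Z\cap\{f_b>0\}$ and $Z_b^0=Z\setminus Z_b^+$. Both are Zariski closed in $U$, by (S4) and (S2).

The jet of $\varphi_b$ is zero on $Z_b^0$. For $b\in B$ this is part of adaptedness. On $Z_\bot^0$ the function $\sum_{b\in B}f_b$ attains its maximum $1$, so (S3) forces $\sum_bv_b=0$.

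For $b\in B$, choose a polynomial $q_b$ with zero set $N_b\cup Y_{d-1}$. Lower semicontinuity and Lemma A.1(2) give

$$n_b=c\,q_b^{2m}\le f_b\quad\text{on }U,\tag{B.6}$$

where $m$ may be taken arbitrarily large. If $f_b\equiv0$, then $n_b=0$. Let $n_\bot$ be any polynomial whose zero set in $U$ is $Z_\bot^0$.

For $b\in B\cup\{\bot\}$, let $e_b$ be the square of a polynomial whose zero set in $U$ is $Z_b^+$. The function $\max\{-\varphi_b,0\}/e_b$, extended by zero, vanishes near $Z_b^+$ and so is locally bounded. Lemma A.1(3) gives a regular $K_b$ with $\varphi_b+K_be_b>0$ on $U$. Define

$$w_b=(\varphi_b+K_be_b)\,\frac{n_b^2}{n_b^2+e_b}.$$

The last factor is the damping factor of [11]. Its denominator is positive on $U$, so $w_b\in\Sigma(U)$ by Lemma A.1(1).

On $Z_b^+$, the jet of $e_b$ is zero and $n_b\ne0$. On $Z_b^0$, we have $n_b=0$. In both cases $w_b$ has the same jet as $\varphi_b$. Hence $W=w_\bot+\sum_{b\in B}w_b$ has jet $(1,0)$ on $Z$.

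**Step 2: moving below the target.** By (S1), $\operatorname{dist}(y,Z)^2\le Ch(y)$ near each point of $Z$. Apply (S3) and Taylor's theorem at a point of $Z$ nearest to $y$. Near each point of $Z$ this gives, for $b\in B$,

$$f_b\ge w_b-Ch,\qquad W\ge1-Ch.\tag{B.7}$$

Define $u_b=\max\{w_b/f_b-W,0\}/h$ on $U'\setminus N_b$, and $u_b=0$ elsewhere in $U$. We claim that $u_b$ is locally bounded. By (B.6), near any point of $U$ we have $w_b/f_b\le Cn_b$ off $N_b$. There are three cases.

- Near a point of $U'$, the function $h$ is bounded away from zero.
- Near a point of $Z_b^0$, we have $n_b\to0$ and $W\to1$, so $u_b=0$.
- Near a point of $Z_b^+$, the function $f_b$ is bounded away from zero, so (B.7) gives $w_b/f_b-W\le C'h$.

This proves the claim. By Lemma A.1(3), choose a positive regular $K$ exceeding every $u_b$, and set

$$r_b=\frac{w_b}{W+Kh},\qquad\lambda=\frac{w_\bot+Kh}{W+Kh}.$$

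The denominator is positive on $U$ and has jet $(1,0)$ on $Z$. So these functions lie in $\Sigma(U)$, sum to $1$, and satisfy (1). On $U'\setminus N_b$ we have $W+Kh>w_b/f_b$, and on $U'$ we have $Kh>0$. This gives (2).

**Step 3: the residual data.** By (2), $f_b'\ge0$ and its zero set is $N_b\cap U'$. On that set $r_b$ attains its minimum $0$, so $\nabla r_b=0$ and $v_b'=0$. Also $f_\bot'=f_\bot/\lambda$. Thus (S1), (S2) and (S4) persist for $l>d$.

For (S3), we have

$$f_b'(y)\ge\frac{f_b(z)+\langle v_b(z),y-z\rangle-C|y-z|^2-r_b(y)}{\lambda(y)}.$$

The right side is smooth in $y$, with jet $(f_b'(z),v_b'(z))$ at $y=z$. Its second derivatives are bounded locally uniformly in $y$ and $z\in Z_l$. Taylor's theorem gives (S3). ∎

### B.4 Proof of Theorem 5.1

The implication $2\Rightarrow1$ is clear.

*$1\Rightarrow3$.* Condition (C2) is Theorem 4.1(1). The set $N_b$ is the common zero set of the polynomials $p_\pi$ for paths ending in $b$, so it is algebraic. Each such $p_\pi\ge0$ has zero gradient on $N_b$. This proves (C3).

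For a periodic program, the coefficients $\Gamma_e,\Delta_e$ are polynomials. By (B.5), $f_b$ is regular on each set $\{\Delta_0=\dots=\Delta_{e-1}=0,\ \Delta_e\ne0\}$. By (B.3), $|\nabla p_n|\le2n\Omega$ uniformly in $\theta$, so for $|t|<1$,

$$\sum_n\nabla p_n\,t^n=\frac{\Delta\nabla\Gamma-\Gamma\nabla\Delta}{\Delta^2}.$$

By Abel's theorem, the limit as $t\uparrow1$ is $v_b$. On the same set, $v_b$ is therefore the coefficient of $(1-t)^{2e}$ in the numerator, divided by $\Delta_e^2$. This proves (C1).

*$3\Rightarrow2$.* Take a chain from Lemma B.2, and apply Lemma B.4 for $d=0,\dots,k$. Dropping the index $b$, write $(f^{(d)},v^{(d)})$ for the data on $U_d$, and $r^{(d)},\lambda^{(d)}$ for the resulting functions. Let stage $d$ implement these by Lemma B.1, with $\lambda^{(d)}$ the probability of $\mathsf{next}$.

Put $\Lambda_d=\prod_{l<d}\lambda^{(l)}$ and $R_d=\sum_{l<d}\Lambda_lr^{(l)}$. Induction and the product rule give, on $U_d$,

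$$f=R_d+\Lambda_df^{(d)},\qquad v=\nabla R_d+f^{(d)}\nabla\Lambda_d+\Lambda_dv^{(d)}.\tag{B.8}$$

Let $x\in Z_d$. By (B.8) and Lemma B.4(1), $(f(x),v(x))$ is the jet of $R_{d+1}$ at $x$.

The trials of stages $0,\dots,d$ have positive exit probability at $x$. So the paths ending in those stages sum to $R_{d+1}$ near $x$, through geometric series that may be differentiated termwise. A path ending in a later stage has probability zero at $x$, because $x\notin U_{d+1}$, and hence has gradient zero. The cascade thus has outcome probability $f(x)$ and AD value $v(x)$. ∎

### B.5 Proof of Theorem 5.2

The implication $2\Rightarrow1$ is clear, and $1\Rightarrow3$ follows from Theorems 4.1(3) and 5.1. Assume 3, discard outcomes with $f_b\equiv0$, and put $v_b=\nabla f_b$. Conditions (C2) and (C3) hold, and $f_b$ is piecewise regular by (R4).

**The gradient is piecewise regular.** Let $Z\subseteq X$ be irreducible algebraic, and let $\mathbf e_j$ be a coordinate vector. The map $(x,t)\mapsto x+2\arctan(t)\,\mathbf e_j$ from $X\times\mathbb R$ to $X$ is regular. Hence

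$$g(x,t)=f_b(x+2\arctan(t)\,\mathbf e_j)-f_b(x)$$

is piecewise regular. Since $Z\times\mathbb R$ is irreducible, there are polynomials $p=\sum_lp_l(x)t^l$ and $q=\sum_lq_l(x)t^l$, with $q\not\equiv0$ on $Z\times\mathbb R$, such that $g=p/q$ at its points where $q\neq0$.

Let $e$ be least with $q_e\not\equiv0$ on $Z$. Since $g(x,t)=2t\,\partial_jf_b(x)+o(t)$, we get $\partial_jf_b=p_{e+1}/(2q_e)$ on $Z\cap\{q_e\ne0\}$. By (R4), condition (C1) holds. Theorem 5.1 now gives a cascade with $k+1$ stages, and it remains to save one.

**An exceptional set of codimension two.** By Lemma A.1(1), on a nonempty Zariski open set we can write $f_b=S_b/S$. Here $S_b=\sum_i|a_{b,i}|^2$ and $S=\sum_bS_b$, with Laurent polynomials $a_{b,i}$. Divide all the $a_{b,i}$ by their greatest common divisor. By (R5), $\{S=0\}$ then has dimension at most $k-2$. By continuity, $f_b=S_b/S$ off this set.

Let $\hat q_b$ be a polynomial with zero set $N_b$. Factor $S_b=\alpha_b\beta_b$ in the Laurent ring, with $\alpha_b$ dividing a power of $\hat q_b$ and $\beta_b$ coprime to $\hat q_b$. A zero of $\beta_b$ in $X$ is a zero of $S$ or of $\hat q_b$. By (R5), the set

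$$E=\{S=0\}\cup\bigcup_b\{\beta_b=0\}$$

therefore has dimension at most $k-2$. We have $f_b\in\Sigma(X\setminus E)$. For large $m$, the quotient $\hat q_b^{\,m}/f_b=(\hat q_b^{\,m}/\alpha_b)S/\beta_b$ extends to a regular function on $X\setminus E$.

**The last stage.** Choose the chain with $E\subseteq Y_{k-2}$, and apply Lemma B.4 only for $d=0,\dots,k-2$. In (B.6), take $q_b$ to be a multiple of $\hat q_b$ and take $m$ large.

We claim that on $U_{k-1}$ each $f_b^{(d)}$ is $f_b$ times a positive regular function. This holds for $d=0$. Suppose it holds for some $d\le k-2$. Since $r_b^{(d)}$ is a regular multiple of $n_b^2$, the quotient $r_b^{(d)}/f_b^{(d)}$ extends regularly to $U_{k-1}$ and vanishes on $N_b$. Elsewhere it is less than $1$, by Lemma B.4(2). The claim for $d+1$ follows from

$$f_b^{(d+1)}=f_b^{(d)}\,\frac{1-r_b^{(d)}/f_b^{(d)}}{\lambda^{(d)}}.$$

Thus the $f_b^{(k-1)}$ lie in $\Sigma(U_{k-1})$ and sum to $1$. Lemma B.1 implements them with one further stage, making $k$ in all. The cascade is correct on $U_{k-1}$ by (B.8), and on the smaller strata by the argument of Appendix B.4. ∎

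### B.6 Proof of Corollary 5.3

(1) Necessity follows from Theorem 5.2 by linearity. Conversely, such an $F$ is continuous, so we may choose $M>\sup|F|$. The functions $f_\pm=\frac12\pm F/(2M)$ are positive and satisfy Theorem 5.2(3), and $F=M(f_+-f_-)$.

(2) Necessity follows from Theorem 5.1 and Lemmas B.2 and B.3. For sufficiency, rescale so that $|F|\le1$. Let $\iota(x)=i$ on $Y_i\setminus Y_{i-1}$, and put

$$f_\pm=\frac{3\iota+2\pm F}{6m+4},\qquad v_\pm=\frac{\pm V}{6m+4}.$$

These satisfy (C1). The $f_\pm$ are positive, which gives (C3), and their sum is at most $1$. Every $y$ near $x$ has $\iota(y)\ge\iota(x)$. If equality holds, (4.1) follows from Taylor's theorem for $\varphi_{\iota(x)}$. Otherwise $f_\pm(y)\ge f_\pm(x)+1/(6m+4)$. So (4.1) holds for small $\delta$, and then for all $\delta$ by boundedness. Apply Theorem 5.1 and take $o_\pm=\pm(3m+2)$.

(3) A regular function on $Y_i\setminus Y_{i-1}$ extends regularly to $X\setminus Y_{i-1}$, as in the proof of Lemma B.3. The claim now follows from (2). ∎

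### B.7 Proof of Theorem 5.4

Consider a cascade with stages $1,\dots,m$, and an outcome with probability $f$. Let $S_i$ be the probability that a trial of stage $i$ returns some label, and $T_i\le S_i$ the probability that it returns $\mathsf{next}$. Define an increasing chain by

$$Y_i=\{T_1\cdots T_i\,S_{i+1}=0\}\quad(0\le i<m),\qquad Y_m=X.$$

The cascade never terminates on $Y_0$. For $i\ge1$, let $R_i$ be the probability of obtaining the outcome within the first $i$ stages. Let $\Lambda_i$ be the probability of leaving stage $i$ by $\mathsf{next}$. Off $Y_{i-1}$ both are smooth, and $R_i\le f\le R_i+\Lambda_i$.

On $Y_i\setminus Y_{i-1}$ we have $f=R_i$. If the cascade is total, then also $\Lambda_i=0$ there. Two consequences follow.

- **(a)** The restriction of $f$ to $Y_i\setminus Y_{i-1}$ is continuous.
- **(b)** If the cascade is total, then $f(x+t\mathbf e_1)+f(x-t\mathbf e_1)-2f(x)\le Ct^2$ for small $t$, locally uniformly in $x\in Y_i\setminus Y_{i-1}$.

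Let $W_j=\{\theta_1=\dots=\theta_j=0\}\subseteq X$, with $W_0=X$.

*Arbitrary programs.* Take one outcome, with

$$f=\frac{1+\#\{j:\theta_j\ne0\}}{k+1}.$$

It satisfies (C1)–(C3) with $v=0$. Any cascade for it has $Y_0=\emptyset$, since $f>0$. The restriction of $f$ to $W_{j-1}$ is discontinuous at every point of $W_j$. By (a), $W_{j-1}\subseteq Y_i$ implies $W_j\subseteq Y_{i-1}$. Starting from $W_0=Y_m$ and using $W_k\neq\emptyset$, we obtain $m\ge k+1$.

*Total programs.* For $k=1$ there is nothing to prove. Otherwise put $s_j=\sin\theta_j$ and $u_j=s_1^2+\dots+s_j^2$, and let

$$f=\frac1k\sum_{j=2}^k\frac{s_j^2\,u_{j-1}}{u_{j-1}+s_j^6},$$

where a term is $0$ if its denominator vanishes. Each summand is the acceptance probability of a total program, as in Sect. 6.2. Hence so is $f$. Any total cascade has $Y_0=\emptyset$.

Every summand is nondecreasing in $s_1^2$. So for $2\le j\le k$ and $x\in W_{j-1}$ with $s_j\ne0$,

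$$\liminf_{t\to0}\frac{f(x+t\mathbf e_1)+f(x-t\mathbf e_1)-2f(x)}{t^2}\ge\frac{2}{k\,s_j^4}.$$

The right side is unbounded as $x$ approaches any point of $W_j$. By (b), $W_{j-1}\subseteq Y_i$ implies $W_j\subseteq Y_{i-1}$. Starting from $W_1\subseteq Y_m$ and using $W_k\ne\emptyset$, we obtain $m\ge k$. ∎
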